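# Two-stage testing for interactions on an unknown scale in a high dimensional setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interaction test is fitted to two markers, but the outcome also depends on many other markers and on unmeasured covariates. These distort the link function and create interactions that are absent from the full model. We determine how large an interaction must be to be distinguished from this distortion when the number of markers $p$ far exceeds the sample size $n$, the main effects are not sparse and the link is unknown. For a binary outcome and two markers with main effects at most $b$, the minimax detection threshold is of order
$$n^{-1/2}+\max_{r\ge1}\ \min\big\{b^r(p/n)^{r/2}n^{-1/2},\ b^{N_r}\big\},\qquad N_r=2,4,8,10,14,\ldots$$
A two-stage procedure attains this threshold by learning the scale from the markers that fail the screening. At the cost of a factor of order $\sqrt{\log p}$, it controls the family wise error rate over all pairs in the strong sense, also under Markov linkage disequilibrium. In the Cox model with an unknown frailty distribution, a second procedure attains the parametric rate.

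## 1 Introduction

Suppose that an outcome $Y$ and markers $X=(x_1,\ldots,x_p)$ are observed for $n\ll p$ independent individuals, and that we want to find the pairs of markers that interact. Kooperberg and LeBlanc (2008) screen the markers for marginal association and then fit a model with two main effects and a product term to every surviving pair. See also Dai et al (2012) and Pecanka et al (2017).

Jonker, van Schijndel and Cator (2024) showed that a Bonferroni correction for the surviving pairs controls the family wise error rate (FWER), for independent markers in the linear, logistic, Poisson and Cox models. They stress that this is only weak control. The pair model has to be the true model, so their null hypothesis excludes main effects as well. Duan et al (2022) allow the pair model to be wrong and control the false discovery rate, but their hypotheses concern the least false coefficient of that model.

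For a complex trait this leaves the main question open. Thousands of markers have main effects, as do covariates that were never measured. Averaging over them changes the form of a logistic or Cox model (Gail et al (1984)), and markers that are additive on one scale interact on another (Tukey (1949), Cox (1984)). For main effects of size $b$, the spurious interaction is generally of order $b^2$. It does not shrink with $n$, and screening favours the pairs for which it is largest. With enough data one can estimate all main effects together with the link (Otwinowski et al (2018)). With $p\gg n$ and dense effects one cannot.

In this paper we determine which interactions can still be detected, with matching upper and lower bounds. Although the small effects cannot be estimated individually, together they reveal a few derivatives of the link in each genotype class. The threshold is set by the precision of these derivatives and by the error of a quadrature rule built on them.

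The closest high dimensional work assumes a known link. Bradic et al (2022) study testability in non-sparse linear models. Dicker (2014), Kong and Valiant (2018) and Chen et al (2024) estimate signal strength or single coefficients by moments. We borrow from these moment methods the use of products over independent observations, and our sampling errors have the same form as those of Kong and Valiant. We know of no earlier determination of the detection threshold for interactions with an unknown link and dense main effects.

Section 2 describes the procedure and its optimality. Section 3 treats the Cox model, and Section 4 discusses limitations. All proofs are in the appendices.

## 2 Two-stage testing with an unknown link

### 2.1 Model and hypotheses

Fix $\kappa\in(0,1)$, constants $L\ge 3$ and $L_1,L_2,\ldots$, and a positive non-increasing function $\omega$. Let $\mathcal F$ be the class of smooth functions $F:\mathbb R\to[0,1]$ with $|F^{(r)}|\le L_r$ for all $r\geq 1$ and $F'(u)\ge\omega(|u|)$. In this section $n^{1+\kappa}\le p\le n^{1/\kappa}$. Put $\delta=(\log p/n)^{1/2}$. The norm $\|\cdot\|$ is the supremum norm for functions and the Euclidean norm for vectors and arrays.

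- **(A1)** Each marker takes at least two values, and $x_1,\ldots,x_p$ is a Markov chain, not necessarily homogeneous. All initial and transition probabilities are at least $1/L$.
- **(A2)** The genetic score is $\eta(X)=g(x_A)+\sum_{j\notin A}f_j(x_j)$, where $\mathbb Ef_j=0$, $\sum_j\|f_j\|^2\le L$, $\mathbb E\eta^2\le L$ and $|A|\le p/(n\log p)$.
- **(A3)** $Y\in[0,1]$ and $\mathbb E(Y|X)=F(\eta(X))$ for some $F\in\mathcal F$.
- **(A4)** $\sum_{j\notin A:\,\|f_j\|\le\delta}\|f_j\|^2\ge1/L$.

The law of $X$, the set $A$ and the functions $g,f_j,F$ are all unknown. For suitable $L_r$ and $\omega$, (A3) covers logistic, probit and complementary log-log regression with an omitted covariate that is independent of $X$ and has bounded second moment. Assumption (A4) says that effects too small to be detected individually contribute a fixed amount in total. It is used only for power.

Fix the values of all markers except $x_k$ and $x_\ell$, and choose two values for each of these. This *configuration* gives four scores $\eta_{00},\eta_{10},\eta_{01},\eta_{11}$. Its main effects are $\eta_{10}-\eta_{00}$ and $\eta_{01}-\eta_{00}$, and its interaction is
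$$\gamma=\Delta\eta:=\eta_{11}-\eta_{10}-\eta_{01}+\eta_{00}.$$
The hypothesis $H_{0,k\ell}$ states that $\gamma=0$ in every configuration. It thus refers to the full model. If it is false, $k$ and $\ell$ are called *partners*.

Fix an integer $a\ge0$. A pair $(k,\ell)$ is *regular* if at most $a$ other markers are partners of $k$ or $\ell$. If no marker has more than $a/2$ partners, all pairs are regular.

### 2.2 The two stages

Let $R=\lceil1/\kappa\rceil$. Form groups $0,\ldots,R+1$ of $\lfloor n/(4L^2(R+2))\rfloor$ individuals each, and call the remaining individuals donors.

For each marker $j$, match every group member $i$ to a different donor with the same values of the neighbours $x_{j-1},x_{j+1}$, using only those values. Let $x'_{ij}$ be the donor's value at $j$. (Conditioning on neighbours to resample discrete covariates of unknown law is also used by Huang and Janson (2020).) Let $w_{ij}$ be the indicator vector of $(x_{i,j-1},x_{ij},x_{i,j+1})$ minus that of $(x_{i,j-1},x'_{ij},x_{i,j+1})$. The average of $Y_iw_{ij}$ over group $t$ is denoted by $\hat m_j^{(t)}$. It measures the effect of marker $j$ given its neighbours.

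**Stage 1, screening.** Apply any screening rule to group 0, for instance marginal Wald tests at a level $\alpha_1$. Let $\mathcal K$ be the set of pairs passed on, and suppose that $K=|\mathcal K|\ge1$. Put
$$h=1+\log K+a\log p,\qquad \varepsilon_r=(h/n)^{1/2}(p/n)^{r/2}.$$
Also record the markers without a visible effect, $\mathcal D=\{j:\|\hat m_j^{(0)}\|\le C_1\delta\}$.

**Stage 2, verification.** For $(k,\ell)\in\mathcal K$ and sets $U_1,U_2$ of at most $a$ markers, let $U$ consist of $k$, $\ell$, their neighbours, $U_1$ and $U_2$. A *table* consists of four values of $x_U$, called cells $\sigma\in\{00,10,01,11\}$. They agree outside $\{k,\ell\}$ and combine two values of $x_k$ with two values of $x_\ell$.

Let $\mathcal D'$ be either the odd or the even markers in $\mathcal D\setminus U$. For $0\le r\le R$, let $\hat M_r(\sigma)$ be the average, over the members of group $R+1$ in cell $\sigma$, of
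$$Y_i\sum_{j_1,\ldots,j_r\in\mathcal D'\text{ distinct}}\ \prod_{t=1}^r\big\langle\hat m^{(t)}_{j_t},w_{ij_t}\big\rangle.\tag{1}$$
In particular, $\hat M_0(\sigma)$ is the cell mean. The distance of the table from additivity is
$$T=\inf\ \max_{\sigma,\,0\le r\le R}\ \frac{|\hat M_r(\sigma)-\tilde\lambda^r\tilde F^{(r)}(\tilde u_\sigma)|}{\varepsilon_r}.\tag{2}$$
The infimum is over $\tilde F\in\mathcal F^*$, $\tilde\lambda\in[0,C_2]$ and $\tilde u\in[-C_2,C_2]^4$ with $\Delta\tilde u=0$. The class $\mathcal F^*$ is $\mathcal F$ with $\omega(t)$ replaced by $\omega(t+\eta_*)/2$, where $\eta_*^2=2L^{2a+7}$. We reject $H_{0,k\ell}$ if
$$T^{S_2}_{k\ell}=\min_{U_1}\ \max_{U_2}\ \max_{\text{tables, parities}}T>C_3.\tag{3}$$
If the donors run out or a cell is empty, nothing is rejected.

The idea is that $\hat M_r(\sigma)$ estimates the $r$th derivative of the mean outcome in cell $\sigma$ when the genotype frequencies in $\mathcal D'$ are moved in the direction of their effects. Because these effects are small, such a move shifts the score and leaves the shape of its distribution nearly unchanged. The four cells can therefore be compared along a common scale.

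### 2.3 FWER control and power

Let $N_r=2r+2\lfloor(r-1)/2\rfloor$. These are the even numbers not divisible by three. For $0<b\le1$ define
$$\rho_h(b)=\varepsilon_0+\max_{r\ge1}\ \min\{b^r\varepsilon_r,\ b^{N_r}\}.$$
Since $\varepsilon_R\ge1$, the maximum is attained at some $r\le R$.

**Theorem 1 (Strong FWER control and power).** *Assume (A1)–(A3) and let $\alpha\in(0,1)$. There are constants $C_1,C_2,C_3,C$ and $n_0$, depending only on $\alpha,a,\kappa,L$ and $\mathcal F$, with the following property. For $n\ge n_0$, with probability at least $1-\alpha$, every regular pair in $\mathcal K$ satisfies:*

1. *if $H_{0,k\ell}$ is true, it is not rejected;*
2. *if (A4) holds and, for some $b\in(0,1]$, the pair has a configuration with main effects at most $b$ in absolute value and $|\gamma|>C\rho_h(b)$, then $H_{0,k\ell}$ is rejected.*

The proof is given in Appendices A and B. The procedure does not need to know $b$.

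### 2.4 Optimality

No test can do better, even in logistic regression with independent markers and one bounded omitted covariate. Write $\Psi(u)=1/(1+\exp(-u))$, and let $\rho_1$ be $\rho_h$ with $h=1$.

**Theorem 2 (Lower bound).** *Suppose that $\mathcal F$ contains all links $u\mapsto\mathbb E\Psi(u+e)$ with $|e|\le1$. Let $Y$ be binary, and let the markers be independent with any known law allowed by (A1). Fix a pair $(k,\ell)$ and $\zeta>0$. There is a constant $c>0$ such that the following holds for all large $n$ and all $b\in(0,1]$.*

*Consider a test that rejects with probability at most $\alpha$ under every model without interactions that satisfies (A1)–(A4). Then it rejects with probability at most $\alpha+\zeta$ under some model satisfying (A1)–(A4) in which $(k,\ell)$ is the only interacting pair, with main effects at most $b$ and $\gamma\ge c\rho_1(b)$.*

The proof is given in Appendix C. The two theorems combine as follows.

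**Result 1 (Detection threshold).** *Let $\alpha<1/2$. For a prespecified pair without other partners, the smallest interaction that can be detected uniformly at level $\alpha$ with power $1-\alpha$ is of exact order $\rho_1(b)$. For all regular pairs simultaneously, with strong FWER control, it lies between constant multiples of $\rho_1(b)$ and $\sqrt{\log p}\,\rho_1(b)$.*

For the upper bounds, take $K=1$ and $a=0$ in the first case, and pass on all pairs in the second.

**Result 2 (When the unknown scale costs nothing).** *The threshold $\rho_1(b)$ is of order $n^{-1/2}$ if and only if $b^2=O(n^{-1/2}+n/p)$.*

Indeed, either bound on $b^2$ makes every term with $r\le R$ of order at most $n^{-1/2}$, and the term $r=1$ gives the converse.

If $p\ge n^2$, the threshold is $n^{-1/2}+b^2$, so the spurious interaction cannot be removed at all. If $p=n^\xi$ with $1+1/r\le\xi<1+1/(r-1)$, and $b$ is a sufficiently small negative power of $n$, the threshold is $b^{N_r}$. Hence every exponent $N_r$ occurs. For fixed $b$, the threshold does not tend to zero. The table shows the five regimes for $p=n^{4/3}$.

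| Main effects $b$ | Order of the threshold |
|---|---|
| below $n^{-1/6}$ | $n^{-1/2}$ |
| $n^{-1/6}$ to $n^{-1/9}$ | $b\,n^{-1/3}$ |
| $n^{-1/9}$ to $n^{-1/12}$ | $b^4$ |
| $n^{-1/12}$ to $n^{-1/36}$ | $b^2n^{-1/6}$ |
| above $n^{-1/36}$ | $b^8$ |

## 3 Two-stage testing with the Cox model and an unknown frailty

For a time-to-event outcome $\tilde T$, time itself supplies the common scale. Suppose that
$$\mathrm P(\tilde T\le t\,|\,X)=F\big(\eta(X)+\Gamma(t)\big),\qquad F\in\mathcal F,\tag{4}$$
with $\Gamma$ unknown, continuous and non-decreasing. This includes the Cox model with hazard $h_0(t)\exp(\eta(X)+e)$, where the frailty $e$ is independent of $X$ and has an unknown distribution. In that case $\Gamma$ is the log cumulative baseline hazard and $F(u)=1-\mathbb E\exp(-\exp(u+e))$.

Let the censoring time be independent of $(\tilde T,X)$. Choose $t_1<t_0<t_2$ such that $|\Gamma|\le L$ on $[t_1,t_2]$ and the censoring time exceeds $t_2$ with probability at least $1/L$.

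Screen with one half of the sample. With the other half, compute the Kaplan–Meier estimator $\hat S_\sigma$ in each cell. Use rule (3), without parities, with (2) replaced by
$$T=\varepsilon_0^{-1}\sup_{t_1\le t\le t_2}\Big\{|\hat S_{11}(t_0)-\hat S_{01}(t)|-C_4|\hat S_{10}(t_0)-\hat S_{00}(t)|\Big\}.$$
This statistic asks whether the change of time that offsets the effect of $x_k$ is the same for both values of $x_\ell$. The underlying identity is that of the changes-in-changes method of Athey and Imbens (2006).

**Theorem 3 (Strong FWER control in the Cox model).** *Assume (A1), (4) and $\mathbb E\eta^2\le L$. There are constants $C_3,C_4,C,c$ with the following property. For large $n$ and $\log p\le cn$, with probability at least $1-\alpha$, every regular pair in $\mathcal K$ satisfies:*

1. *if $H_{0,k\ell}$ is true, it is not rejected;*
2. *if some configuration has $\Gamma(t_1)\le\Gamma(t_0)+\eta_{10}-\eta_{00}\le\Gamma(t_2)$ and $|\gamma|>C\sqrt{h/n}$, then $H_{0,k\ell}$ is rejected.*

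The proof is given in Appendix D. Neither (A4) nor the additive structure in (A2) is needed.

The models of Theorem 2 arise from (4) by recording only whether $\tilde T\le t_0$, where $\Gamma(t_0)=0$. Replacing age at onset by disease status can therefore raise the detection threshold by a power of $n$.

## 4 Discussion

Strong FWER control for interactions requires neither a correct pair model, nor sparse main effects, nor a known link. For time-to-event outcomes it is available at the usual rate. For binary outcomes there is an unavoidable cost, given by Result 1, and it falls on pairs with large main effects.

The results concern rates. The sample is split, and the critical values depend on the constants of the model class. For $a>0$, the search in (3) multiplies the computation by about $p^{2a}$. A version for routine use would need further work on calibration, and no simulations have been carried out. We have not determined whether the multiplicity factor $\sqrt h$ is needed in the terms of $\rho_h$ with $r\ge1$.

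Individuals are sampled from the population, and omitted covariates are independent of the markers. Case-control sampling and untyped causal variants in linkage disequilibrium with the tested pair are therefore not covered.

## Appendix

The appendix has four parts:

- Appendix A: Estimating the derivatives of the link
- Appendix B: FWER control and power
- Appendix C: The lower bound
- Appendix D: The Cox model

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. The $L^s$ norm of a random variable is written $\|\cdot\|_s$.

## Appendix A: Estimating the derivatives of the link

We use three consequences of (A1).

- **(F1)** An event that fixes the values of $s$ markers has probability at least $L^{-s}$.
- **(F2)** Given the markers of one parity, the others are independent. The law $\pi_\nu$ of $x_j$ given all other markers depends only on the values $\nu$ of its neighbours, and $\pi_\nu(v)\ge L^{-2}$ for all $v$.
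- **(F3)** For any functions $\chi_j$ we have $\operatorname{var}\sum_j\chi_j(x_{j-1},x_{j+1})\le C\sum_j\|\chi_j\|^2$. This holds because each transition contracts oscillations by a factor at most $1-1/L$, so covariances decay geometrically.

Call a table *complete* if $U$ contains all partners of $k$ and $\ell$.

**Lemma 1.** *For a complete table, $u_\sigma=\eta_\sigma-\eta_{00}$ does not depend on the markers outside $U$, and $|u_\sigma|\le2\eta_*$. There is an $\bar F\in\mathcal F^*$ such that*
$$\mathbb E\{F^{(r)}(\eta+v)\,|\,\sigma\}=\bar F^{(r)}(u_\sigma+v)\qquad\text{for all }\sigma,\ r\ge0,\ v\in\mathbb R.$$

*Proof.* The change in $\eta$ caused by changing $x_k$ or $x_\ell$ does not depend on non-partners, which gives the first claim. Since $U$ contains the neighbours of $k$ and $\ell$, the markers outside $U$ have the same law in all four cells. Hence so does $\eta-u_\sigma$.

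Take $\bar F(v)=\mathbb E\{F(\eta+v)|00\}$. By (F1), $\mathbb E(\eta^2|\sigma)\le\eta_*^2/2$. This bounds $u_\sigma=\mathbb E(\eta|\sigma)-\mathbb E(\eta|00)$. It also gives $\mathrm P(|\eta|\le\eta_*|00)\ge1/2$, so $\bar F\in\mathcal F^*$. ∎

**Lemma 2.** *Let $C_1$ be large. With probability at least $1-\alpha$, for all complete tables of pairs in $\mathcal K$ and both parities,*
$$|\hat M_r(\sigma)-\lambda^r\bar F^{(r)}(u_\sigma)|\le C\varepsilon_r\qquad\text{for all }\sigma\text{ and }0\le r\le R.$$
*Here $\lambda\in[0,C]$ does not depend on $\sigma$ or $r$. Under (A4), $\lambda\ge c$ for at least one parity.*

*Proof.* By (F1) and Hoeffding's inequality, with probability $1-o(1)$ the donors suffice and every cell contains at least $cn$ members of group $R+1$. For the analysis, replace any missing donor value by an independent draw from $\pi_\nu$.

Fix a parity and restrict all vectors indexed by markers to it. Given the markers of the other parity for all individuals, (F2) shows that the $x'_{ij}$ are independent draws from the appropriate $\pi_\nu$, independent of the groups' data. The triples $(Y_i,X_i,X_i')$ are therefore independent and identically distributed. Put $m_j=\mathbb E(Yw_j)$.

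*Step 1: the set $\mathcal D$.* For $j\notin A$, let $\phi_\nu(u)=\mathbb E\{F(\eta-f_j+u)|\nu\}$. As in Lemma 1, $c\le\phi_\nu'\le C$ on $[-\sqrt L,\sqrt L]$. The coordinate $(\nu,v)$ of $m_j$ equals
$$\mathrm P(\nu)\,\pi_\nu(v)\,\big[\phi_\nu(f_j(v))-\mathbb E\{\phi_\nu(f_j)|\nu\}\big].$$
Hence $c\|f_j\|\le\|m_j\|\le C\|f_j\|$.

By Hoeffding's inequality, $\max_j\|\hat m_j^{(0)}-m_j\|\le C\delta$ with probability $1-o(1)$. From now on, condition on group 0 and assume this event. Then $\mathcal D$ contains every $j\notin A$ with $\|f_j\|\le\delta$. Moreover, $\|m_j\|\le C\delta$ on $\mathcal D$ and $\|f_j\|\le C\delta$ on $\mathcal D\setminus A$.

Define $\lambda_j(\nu)=\mathbb E\{\langle m_j,w_j\rangle f_j(x_j)|\nu\}$. Linearising $\phi_\nu$ gives
$$\lambda_j(\nu)=\mathrm P(\nu)\phi_\nu'(0)\sum_v\pi_\nu(v)^2\{f_j(v)-\mathbb E(f_j|\nu)\}^2+O(\|f_j\|^3).$$
Thus $c\|f_j\|^2\le\lambda_j\le C\|f_j\|^2$ on $\mathcal D\setminus A$. Put $\Lambda=\sum_{j\in\mathcal D'\setminus A}\lambda_j$ and $\lambda=\mathbb E\Lambda$. Then $0\le\Lambda\le C$, and (F3) gives $\operatorname{var}\Lambda\le C\delta^2$. Under (A4), the values of $\lambda$ for the two parities add up to at least $c(1/L-|U|\delta^2)$.

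*Step 2: a moment bound.* Let $\Theta$ be an array supported on tuples of distinct markers in $\mathcal D'$. Given the cell and the markers of the other parity, the $w_j$ with $j\in\mathcal D'$ are independent and symmetric, and $\|w_j\|\le\sqrt2$. We may therefore multiply them by independent random signs. For a polynomial of degree $r$ in such signs, the $L^s$ norm is at most $(s-1)^{r/2}$ times the $L^2$ norm (O'Donnell (2014), Theorem 9.21). So, conditionally on the cell,
$$\Big\|\sum\langle\Theta_{j_1\ldots j_r},w_{j_1}\otimes\cdots\otimes w_{j_r}\rangle\Big\|_s\le Cs^{r/2}\|\Theta\|,\qquad s\ge2.\tag{5}$$

Let $M_\sigma(v^1,\ldots,v^r)$ be the expectation of (1) in cell $\sigma$, with fixed vectors $v^t$ in place of $\hat m^{(t)}$. By (5), $|Y|\le1$ and duality, the coefficient array of this multilinear form has norm at most $C$.

The same argument with $r=1$ and no conditioning shows that $\|m\|\le C$ and that $Yw$ is a sub-Gaussian vector. Consequently, for every $v$,
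$$\|\langle v,\hat m^{(t)}-m\rangle\|_s\le C\sqrt{s/n}\,\|v\|,\qquad 1\le t\le R.\tag{6}$$

*Step 3: the bias.* For $r=0$ there is none, by Lemma 1. For $r\ge1$ we show that
$$M_\sigma(m,\ldots,m)=\lambda^r\bar F^{(r)}(u_\sigma)+O(\varepsilon_1).\tag{7}$$
By Step 2, deleting the markers of $A$ from $\mathcal D'$ changes the left side by at most $C\delta|A|^{1/2}\le C\varepsilon_1$.

Now take distinct $j_1,\ldots,j_r\in\mathcal D'\setminus A$ and put $\xi_t=\mathbb E(\langle m_{j_t},w_{j_t}\rangle|X)$. The corresponding term is $\mathbb E\{F(\eta)\prod_t\xi_t|\sigma\}$. Given all other markers, the $x_{j_t}$ are independent and each $\xi_t$ has mean zero. We may therefore replace $F(\eta)$ by the $r$-fold difference of $F$ at $\eta^-=\eta-\sum_tf_{j_t}$ with increments $f_{j_1},\ldots,f_{j_r}$. Indeed, each added term omits some $x_{j_t}$ and contributes zero.

This difference equals $\{F^{(r)}(\eta^-)+O(\delta)\}\prod_tf_{j_t}$. Integrate over the $x_{j_t}$ and then use $\eta^-=\eta+O(\delta)$. The term becomes
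$$\mathbb E\Big\{F^{(r)}(\eta)\prod_t\lambda_{j_t}\,\Big|\,\sigma\Big\}+O\Big(\delta\prod_t\|f_{j_t}\|^2\Big).$$
The remainders add up to $O(\delta)$. The sum of $\prod_t\lambda_{j_t}$ over distinct tuples is $\Lambda^r+O(\delta^2)$. By Step 1 and (F1), $\mathbb E(|\Lambda-\lambda|\,|\,\sigma)\le C\delta$. Since $\delta\le\varepsilon_1$, Lemma 1 gives (7).

*Step 4: the sampling error.* Let $2\le s\le C\log n$. Consider a multilinear form with array $\Theta$ in $r'$ of the independent vectors $\hat m^{(t)}-m$. Its $L^s$ norm is at most $(C\sqrt{s/n})^{r'}\|\Theta\|$. This follows by induction, applying (6) to one vector and Minkowski's inequality to the resulting sum of squares. Expanding around $m$ gives
$$\|M_\sigma(\hat m^{(1)},\ldots,\hat m^{(r)})-M_\sigma(m,\ldots,m)\|_s\le C\sqrt{s/n}.$$

By Markov's inequality, $\|\hat m^{(t)}\|^2\le Cp/n$ for all $1\le t\le R$ and both parities, with probability at least $1-\alpha/4$. On this event, condition on groups $1,\ldots,R$ and on membership of the cell. By (5), the variables (1) have $L^{s'}$ norm at most $C(s'p/n)^{r/2}$ for all $s'\ge2$.

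For independent centred variables $V_i$, Pinelis (1994, Theorem 4.1) gives
$$\Big\|\sum V_i\Big\|_s\le C\Big\{\Big(s\sum\mathbb EV_i^2\Big)^{1/2}+s\,\big\|\max|V_i|\big\|_s\Big\}.$$
Bounding the maximum through $s'=s+\log n$, we obtain
$$\|\hat M_r(\sigma)-M_\sigma(\hat m^{(1)},\ldots,\hat m^{(r)})\|_s\le C\Big\{\sqrt{\frac sn}+\frac{s(\log n)^{r/2}}n\Big\}\Big(\frac pn\Big)^{r/2}\le C\sqrt{\frac sn}\Big(\frac pn\Big)^{r/2}.$$

A variable exceeds three times its $L^s$ norm with probability at most $3^{-s}$. There are at most $CKp^{2a}$ statistics. A union bound with $s$ equal to a large multiple of $h$, together with (7), proves the lemma. ∎

## Appendix B: FWER control and power

The exponents $N_r$ come from the following quadrature bound. It is uniform in the nodes, which may coincide.

**Lemma 3.** *Let $J\ge0$, $N=N_{J+1}$ and $0\le t\le s$. For smooth $\psi$,*
$$|\psi(s)+\psi(-s)-\psi(t)-\psi(-t)|\le C_J\Big\{\sum_{j=1}^Js^j\max_{u\in\{\pm s,\pm t\}}|\psi^{(j)}(u)|+s^N\sup_{[-s,s]}|\psi^{(N)}|\Big\}.$$

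*Proof.* By scaling, take $s=1$. Replacing $\psi$ by its Taylor polynomial of degree $N-1$ at zero changes every term by $O(\sup|\psi^{(N)}|)$. Let $P$ be the even part of that polynomial. Its degree is at most $2J+2\lfloor J/2\rfloor$. For $J=0$ it is constant and we are done. For $J\ge1$ it suffices to show that
$$|P(1)-P(t)|\le C\max_{1\le j\le J}\max\{|P^{(j)}(1)|,|P^{(j)}(t)|\}.\tag{8}$$

First let $t\le1/2$. If the right side vanishes, then $P'$ has zeros of multiplicity at least $J$ at the three points $-1,t,1$. Since $\deg P'\le3J-1$, we get $P'=0$. The right side is thus a norm on these polynomials modulo constants, and it is continuous in $t$. Compactness gives (8) uniformly in $t\in[0,1/2]$.

Next let $t\ge1/2$, and write $P(u)=Q(u^2)$. The derivatives of $Q$ of orders $1,\ldots,J$ at $t^2$ and $1$ are bounded by a multiple of the right side of (8). Since $\deg Q'\le2J-1$, these derivatives determine $Q'$. Rescaling $[t^2,1]$ to unit length gives
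$$\Big|\int_{t^2}^1Q'\Big|\le C\sum_{j=1}^J(1-t^2)^j\big(|Q^{(j)}(t^2)|+|Q^{(j)}(1)|\big),$$
which implies (8). ∎

**Lemma 4.** *Let $\bar F,\tilde F\in\mathcal F^*$, $\lambda\in[c,C]$, $\tilde\lambda\in[0,C]$ and $u,\tilde u\in[-C,C]^4$. Suppose that $u_{00}=0$, $|u_{10}|,|u_{01}|\le b\le1$ and $\Delta\tilde u=0$. If, for some $J\le R$,*
$$|\lambda^j\bar F^{(j)}(u_\sigma)-\tilde\lambda^j\tilde F^{(j)}(\tilde u_\sigma)|\le C\varepsilon_j\qquad\text{for all }\sigma\text{ and }0\le j\le J,$$
*then $\gamma=\Delta u$ satisfies $|\gamma|\le C'\big(\sum_{j=0}^Jb^j\varepsilon_j+b^{N_{J+1}}\big)$.*

*Proof.* Both links are bi-Lipschitz on bounded intervals. The case $j=0$ shows that $\tilde u_{10}-\tilde u_{00}$ and $\tilde u_{01}-\tilde u_{00}$ are $O(b+\varepsilon_0)$. By additivity so is $\tilde u_{11}-\tilde u_{00}$, and hence so are $u_{11}$ and $\gamma$. This proves the lemma if $b\le\varepsilon_0$, or if $b$ exceeds a small constant $b_0$.

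Assume therefore that $\varepsilon_0<b\le b_0$. On an interval $[-Cb,Cb]$, the function $\bar F$ stays within $O(b)$ of $\tilde F(\tilde u_{00})$. For small $b_0$, the function $\phi=\tilde F^{-1}\circ\bar F$ is defined on this interval, has bounded derivatives and satisfies $\phi'\ge c$.

Apply $\tilde F^{-1}$ to the curves $s\mapsto\bar F(u_\sigma+\lambda s)$ and $s\mapsto\tilde F(\tilde u_\sigma+\tilde\lambda s)$. The results are $\phi(u_\sigma+\lambda s)$ and $\tilde u_\sigma+\tilde\lambda s$. By the chain rule, and because $\varepsilon_j$ increases with $j$, their $j$th derivatives at zero differ by $O(\varepsilon_j)$. With $\psi(v)=\phi(v)-(\tilde\lambda/\lambda)v$, this gives
$$\Delta\phi(u)=O(\varepsilon_0),\qquad\psi^{(j)}(u_\sigma)=O(\varepsilon_j)\quad(1\le j\le J).$$

Obtain $u^\circ$ from $u$ by adding $\gamma/2$ to both $u_{10}$ and $u_{01}$. Since $\phi'\ge c$,
$$c|\gamma|\le|\Delta\phi(u)-\Delta\phi(u^\circ)|.$$
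Now $\Delta u^\circ=0$, so the four points of $u^\circ$ form two pairs with a common midpoint, within distance $O(b)$ of it. Also $\psi^{(j)}(u^\circ_\sigma)=O(\varepsilon_j+|\gamma|)$. Lemma 3 gives
$$|\Delta\phi(u^\circ)|=|\Delta\psi(u^\circ)|\le C\Big(\sum_{j=1}^Jb^j\varepsilon_j+b|\gamma|+b^{N_{J+1}}\Big).$$
For small $b_0$, the term $Cb|\gamma|$ is absorbed by $c|\gamma|$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 2, and take $C_2$ larger than the bounds on $\lambda$ and $|u_\sigma|$. For a regular pair, let $V$ be the set of other markers that are partners of $k$ or $\ell$.

Suppose that $H_{0,k\ell}$ is true. With $U_1=V$, every table is complete and has $\Delta u=0$. The true values $(\bar F,\lambda,u)$ are then admissible in (2). Hence $T^{S_2}_{k\ell}\le C_3$, if $C_3$ is the constant of Lemma 2. This proves part 1.

For part 2, suppose that the pair is not rejected, and let $U_1$ attain the minimum in (3). Take $U_2=V$, the table of the given configuration, and a parity with $\lambda\ge c$. This table is complete and has $T\le C_3$. By Lemma 2 and the triangle inequality, Lemma 4 applies for every $J\le R$.

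Let $J\ge0$ be the smallest integer with $b^{J+1}\varepsilon_{J+1}\ge b^{N_{J+1}}$. Since $\varepsilon_R\ge1$, we have $J<R$. For $1\le j\le J$, the $j$th minimum in the definition of $\rho_h(b)$ equals $b^j\varepsilon_j$, and the next minimum equals $b^{N_{J+1}}$. Lemma 4 therefore gives $|\gamma|\le C'(R+1)\rho_h(b)$. ∎

## Appendix C: The lower bound

Let $p'=\min(p-2,n^2)$ and $q=n/p'$. Choose $p'$ markers other than $k$ and $\ell$, and let $\tilde x_j$ be the standardised indicator of one value of $x_j$. Put $G=\sum_j\beta_j\tilde x_j$, where the $\beta_j$ are independent $\mathcal N(0,1/p')$ variables, common to all individuals. In this appendix a bar denotes Gaussian smoothing: $\bar Q(u)=\mathbb EQ(u+Z)$ with $Z\sim\mathcal N(0,1)$.

**Lemma 5.** *For $t=0,1$, let $\mathrm P(Y=1|X,\beta)=\pi_{t,\sigma}(G)$, where $\sigma$ is the value of $(x_k,x_\ell)$ and $\pi_{t,\sigma}(g)\{1-\pi_{t,\sigma}(g)\}\ge c\exp(-|g|)$. Put $Q_\sigma=\pi_{1,\sigma}-\pi_{0,\sigma}$. For every integer $N\ge0$, the total variation distance between the two laws of the sample, with $\beta$ integrated out, is at most*
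$$2\exp(-n)+C_N\sqrt n\,\max_\sigma\Big\{\sum_{0\le j<N}|\bar Q_\sigma^{(j)}(0)|\,q^{j/2}+q^{N/2}\max_{j\le2N}\|Q_\sigma^{(j)}\|\Big\}.$$

*Proof.* Given the markers, $(G_1,\ldots,G_n)$ is $\mathcal N(0,\Sigma)$. Here $\Sigma=W^tW/p'$ for a $p'\times n$ matrix $W$ with independent, centred, isotropic, sub-Gaussian rows. For such a matrix, $\|\Sigma-I\|_{\rm op}\le C\sqrt q$ with probability at least $1-2\exp(-n)$ (Vershynin (2018), Theorem 4.6.1). All expectations below are restricted to this event.

Given the markers and $G_{-i}$, the variable $G_i$ is $\mathcal N(\mu_i,v_i)$. Given the markers, $\mu_i$ is centred normal with variance $\Sigma_{i,-i}\Sigma_{-i,-i}^{-1}\Sigma_{-i,i}\le Cq$, and $|v_i-1|\le|\Sigma_{ii}-1|+Cq$. Also $\|\Sigma_{ii}-1\|_s\le C_s(p')^{-1/2}\le C_sq$, because $p'\le n^2$. Thus $\tau_i=|\mu_i|+|v_i-1|^{1/2}$ satisfies $\|\tau_i\|_s\le C_s\sqrt q$.

Write $Q=Q_{\sigma_i}$ and $Q_i^*=\mathbb E\{Q(G_i)|G_{-i},\text{markers}\}$. The function $(\mu,v)\mapsto\mathbb EQ(\mu+\sqrt vZ)$ solves the heat equation $\partial_v=\frac12\partial_\mu^2$. Its Taylor expansion at $(0,1)$ gives, for $\tau_i\le1$,
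$$|Q_i^*|\le C\Big\{\sum_{j<N}|\bar Q^{(j)}(0)|\,\tau_i^j+\tau_i^N\max_{j\le2N}\|Q^{(j)}\|\Big\}.\tag{9}$$
For $\tau_i>1$, (9) is trivial.

Interpolate by $\pi_{t,\sigma}=\pi_{0,\sigma}+tQ_\sigma$ for $0\le t\le1$. Let $l_i(y_i|G_i)$ be the corresponding Bernoulli likelihood, and let $P_t(y)=\mathbb E\prod_il_i(y_i|G_i)$, given the markers. In the $i$th term of the derivative, $G_i$ occurs only in $Q_{\sigma_i}(G_i)$, which may be replaced by $Q_i^*$. Hence
$$\frac{d}{dt}P_t(y)=\mathbb E\Big\{S(y,G)\prod_il_i(y_i|G_i)\Big\},\qquad S(y,G)=\sum_i\frac{(2y_i-1)\,Q_i^*}{l_i(y_i|G_i)}.$$
It follows that $\sum_y|dP_t(y)/dt|\le\mathbb E_t|S(Y,G)|$.

Given $G$ and the markers, the terms of $S(Y,G)$ are independent and have mean zero. Their variances are $(Q_i^*)^2/\{\pi_t(1-\pi_t)\}\le C(Q_i^*)^2\exp|G_i|$. Averaging over $G$ and the markers, the Cauchy–Schwarz inequality gives $\mathbb E_t|S|\le C\sqrt n\max_i\|Q_i^*\|_4$. Insert (9) and integrate over $t$. ∎

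**Proof of Theorem 2.** Let $z_k,z_\ell$ be indicators of one value of $x_k$ and of $x_\ell$. All scores below have the form $g(z_k,z_\ell)+G$ with $|g|\le1$.

We have $1\le\|\tilde x_j\|^2\le L-1$, $\sum\beta_j^2\to1$ and $\max|\beta_j|/\delta\to0$ in probability. So (A2) and (A4) hold, with $A=\{k,\ell\}$, with prior probability $1-o(1)$. It therefore suffices to construct an additive model and a model with $\gamma\ge c\rho_1(b)$ whose distance in Lemma 5 is at most $\zeta/2$. Put $F_0(u)=\frac12\int_{-1}^1\Psi(u+e)\,de$.

*Step 1: the term $n^{-1/2}$.* Compare the scores $G$ and $\gamma z_kz_\ell+G$ under the link $F_0$. Lemma 5 with $N=0$ allows $\gamma=cn^{-1/2}$.

If $b^2<q$, then $\rho_1(b)=O(n^{-1/2})$ and we are done. So assume $q\le b^2$. We may also assume that $b$ is at most a small constant $b_0$, because $\rho_1(b_0)\ge c$ and $\rho_1\le2$.

*Step 2: a change of scale.* Fix $1\le r\le R$ and put $N=N_r$ and $s=b/2$. For small $\theta>0$, define the even polynomial
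$$\psi(u)=\theta\int_0^uv^{2\lfloor(r-1)/2\rfloor+1}(s^2-v^2)^{r-1}\,dv.$$
It is homogeneous of degree $N$ in $(u,s)$, and $\psi(s)=c_r\theta s^N$ with $c_r>0$. At the nodes $-s,0,s$,
$$\psi^{(j)}=0\quad(1\le j<r),\qquad\psi^{(j)}=O(\theta b^{N-j})\quad(r\le j\le N).\tag{10}$$

*Step 3: an omitted covariate that imitates it.* We construct $\chi$ on $[-1,1]$ with $\int\chi=0$ and $\|\chi\|\le C\theta$, such that
$$F_1(u)=\tfrac12\int_{-1}^1\Psi(u+e)\{1+\chi(e)\}\,de$$
satisfies
$$\bar F_1^{(j)}=\big(\bar F_0\circ(\mathrm{id}+\psi)\big)^{(j)}\quad\text{at the three nodes, for }0\le j<N.\tag{11}$$

List each node $N$ times. Let $D_i$, $0\le i<3N$, denote the divided difference on the first $i+1$ entries. Then (11) is equivalent to
$$\tfrac12\int_{-1}^1\chi(e)\,D_i\bar\Psi(\cdot+e)\,de=D_i\big\{\bar F_0\circ(\mathrm{id}+\psi)-\bar F_0\big\},\qquad0\le i<3N.$$
The right sides are $O(\theta)$. As $s\to0$, the functions $e\mapsto D_i\bar\Psi(\cdot+e)$ converge uniformly to $\bar\Psi^{(i)}(e)/i!$.

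These limits and the constant function are linearly independent on $[-1,1]$. Indeed, a linear relation extends to $\mathbb R$ because $\bar\Psi$ is analytic. After differentiating and taking Fourier transforms, it says that a polynomial times the characteristic function of the density $\bar\Psi'$ vanishes. So all its coefficients are zero.

For $b\le b_0$, the Gram matrix of the constant function and the functions $D_i\bar\Psi(\cdot+e)$ therefore has a bounded inverse. This gives the required $\chi$ in their span. For small $\theta$, the function $(1+\chi)/2$ is a probability density, so $F_1\in\mathcal F$.

*Step 4: the two models.* Let $u=s(z_k+z_\ell-1)\in\{-s,0,s\}$.

- The additive model has link $F_1$ and score $u+G$.
- The alternative has link $F_0$ and score $u+\psi(u)+G$. Its main effects equal $s-\psi(s)\in[0,b]$, and $\gamma=2\psi(s)$.

All derivatives of $Q_\sigma(g)=F_1(u_\sigma+g)-F_0(u_\sigma+\psi(u_\sigma)+g)$, of orders $0$ to $2N$, are $O(\theta)$. By (11), for $j<N$,
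$$\bar Q_\sigma^{(j)}(0)=\big(\bar F_0\circ(\mathrm{id}+\psi)\big)^{(j)}(u_\sigma)-\bar F_0^{(j)}\big(u_\sigma+\psi(u_\sigma)\big).$$
By the chain rule, every term of this difference contains a factor $\psi^{(i)}(u_\sigma)$ with $1\le i\le j$. By (10), the difference is zero for $j<r$ and $O(\theta b^{N-j})$ otherwise.

Since $q\le b^2$, Lemma 5 bounds the distance by
$$2\exp(-n)+C\theta\sqrt n\,b^{N-r}q^{r/2}.$$
This is at most $\zeta/2$ for $\theta=c\min\{1,b^{r-N}(nq^r)^{-1/2}\}$ with $c$ small. Then
$$\gamma\ge c'\min\{b^{N_r},\ b^r(nq^r)^{-1/2}\}.$$

If $p\le n^2$, the right side has the order of the $r$th term of $\rho_1(b)$. If $p>n^2$, the choice $r=1$ gives order $b^2$, which bounds all these terms. Taking the best $r\le R$, or Step 1, completes the proof. ∎

## Appendix D: The Cox model

**Proof of Theorem 3.** For $m$ observations with independent censoring and censoring survival function $S_C$, Bitouzé et al (1999) prove that
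$$\mathrm P\Big(\sqrt m\,\sup_tS_C(t)\,|\hat S(t)-S(t)|>y\Big)\le2.5\exp(-2y^2+C_0y),$$
where $C_0$ is an absolute constant.

Condition on the screening half. By (F1) and $\log p\le cn$, with probability $1-o(1)$ every cell contains at least a fixed fraction of the sample. A union bound over the at most $CKp^{2a}$ cells shows that, with probability at least $1-\alpha$,
$$\sup_{t\le t_2}|\hat S_\sigma(t)-S_\sigma(t)|\le C\varepsilon_0\quad\text{in every cell.}$$

Lemma 1 uses only (A1), $F\in\mathcal F$ and $\mathbb E\eta^2\le L$. For a complete table it gives $S_\sigma(t)=1-\bar F(u_\sigma+\Gamma(t))$. On the relevant bounded interval, $c_1\le\bar F'\le L_1$ for a constant $c_1>0$. With $v(t)=u_{10}+\Gamma(t_0)-\Gamma(t)$, it follows that
$$c_1|v(t)|\le|S_{10}(t_0)-S_{00}(t)|\le L_1|v(t)|,$$
$$c_1|v(t)+\gamma|\le|S_{11}(t_0)-S_{01}(t)|\le L_1|v(t)+\gamma|.$$
Take $C_4=L_1/c_1$ and $C_3=2C(1+C_4)$.

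If $\gamma=0$, then $T\le C_3$. Taking for $U_1$ the set of other partners of $k$ and $\ell$ proves part 1.

For part 2, let $U_1$ be arbitrary, take that set of partners for $U_2$, and use the table of the given configuration. By continuity of $\Gamma$, there is a $t\in[t_1,t_2]$ with $v(t)=0$. Hence $T\ge c_1|\gamma|/\varepsilon_0-C_3$, which exceeds $C_3$ when $|\gamma|>2C_3\varepsilon_0/c_1$. ∎
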